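\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,super,sort&compress]{natbib}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_N}
\newcommand{\Gn}{\mathbb{G}_N}
\newcommand{\I}{\mathcal{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\hb}{\widehat\beta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A short proof of asymptotic normality for the weighted\\
average treatment effect on the treated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score (PS) weights for the average treatment effect on the treated become unstable when some controls have a PS close to 1. Liu, Li, Zhou and Matsouaka placed trimming, truncation and overlap weighting in one class of estimators. Their main theorem states that these estimators are regular and asymptotically linear, with a variance of the form $\sigma^2+b_1'\I^{-1}b_1-b_2'\I^{-1}b_2$. In this paper, we give a short proof. We compare the estimator with the value that the estimand would take if the fitted PS were the true one. This splits the error into a residual orthogonal to the score and a linear function of the score, and Pythagoras' theorem gives the variance. The weights are never differentiated, so one argument serves smooth and non-smooth weights alike. The printed variance is incorrect, as a two-sample example shows. We prove the theorem with corrected expressions for $\sigma^2$ and $b_2$.
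\end{abstract}

\section{Introduction}\label{sec:intro}

Weighting by the propensity score (PS)\cite{RR} is a standard way to estimate the average treatment effect on the treated (ATT). Each control receives its odds of treatment as a weight, so a few controls with a PS near 1 can dominate the estimate. Common remedies are to trim or truncate the weights, to trim them smoothly,\cite{YD} or to use overlap weights.\cite{LMZ} Liu et al.\cite{Liu} observed that each remedy multiplies the control weights by a function of the PS. They called the resulting estimand a weighted ATT (WATT), and the overlap version the OWATT. Their Theorem~1 gives the large-sample law of the WATT estimator when the PS is fitted by maximum likelihood.

Their proof follows Yang and Ding.\cite{YD} It expands the estimator in the PS coefficients, splits the expansion into three sums by successive conditioning, computes three variances and recombines them. The shortest alternative that we know uses stacked estimating equations,\cite{LD} as worked out for the ATT by Reifeis and Hudgens\cite{RH} and for general two-step estimators by Lok.\cite{Lok} That route invokes a limit theorem for the joint system, inverts a block Jacobian and multiplies out a sandwich matrix. Both routes differentiate the weights, which trimming does not allow.

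In this paper, we replace these calculations by one decomposition. Let $\tau(\beta)$ be the WATT that would hold if treatment were assigned with PS coefficients $\beta$. Then
\begin{equation}\label{eq:split}
\widehat\tau-\tau=\{\widehat\tau-\tau(\hb)\}+\{\tau(\hb)-\tau\}.
\end{equation}
To first order, the first term is a least-squares residual on the score, with variance $\sigma^2-b_2'\I^{-1}b_2$. The second is linear in the score, with variance $b_1'\I^{-1}b_1$. The terms are orthogonal, so their variances add.

The ingredients are classical. Pierce\cite{Pierce} found the residual structure for statistics whose limiting mean is free of the estimated parameter, and subtracting $\tau(\hb)$ puts us in his situation. Randles\cite{Randles} treated non-smooth statistics with a smooth mean. Our bound on the oscillation of the weights is of the type introduced by Huber,\cite{Huber} and the finite covering used with it is a familiar device, found for instance in Bickel.\cite{Bickel} Our contribution is to arrange these ideas into a short, complete proof, and to correct the statement.

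The correction is unavoidable, because \emph{the variance printed by Liu et al.\ is wrong}. It leaves the outcomes uncentered and counts the residual variance twice. We prove every assertion of their theorem with these two errors repaired. This includes regularity, which they state but do not prove.

Section~\ref{sec:setup} sets up the notation and conditions. Section~\ref{sec:inference} states the theorem, and Section~\ref{sec:example} gives a counterexample to the printed variance. Section~\ref{sec:discussion} discusses the scope of the argument. Proofs are collected in Appendix~\ref{apx}.

\section{Definitions and Notations}\label{sec:setup}

\subsection{The weighted average treatment effect on the treated (WATT)}

We observe $N$ independent copies of $(X,Z,Y)\sim P$, with covariates $X$, treatment $Z\in\{0,1\}$ and outcome $Y$. Write $Qk=\int k\,dQ$, and let $\Pn$ be the empirical distribution. The PS model is $e_\beta=F(X'\beta)$, with $f=F'$. It is correctly specified, so that $e=e(X)=P(Z=1\mid X)=e_{\beta^*}$. Throughout, we drop the subscript $\beta$ at $\beta=\beta^*$. The score and the Fisher information are
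\[
S=\frac{Z-e}{e(1-e)}\,f(X'\beta^*)X,\qquad \I=\Ex(SS').
\]

A Borel tilting function $h:(0,1)\to[0,\infty)$ defines the control weights $\omega_\beta=e_\beta h(e_\beta)/(1-e_\beta)$. Liu et al.\ consider five choices, where $\alpha\in(0,1/2)$ and $\Phi_\varepsilon$ is the $\mathrm N(0,\varepsilon^2)$ distribution function:
\begin{center}
\begin{tabular}{ll}
ATT & $h(u)=1$\\
OWATT & $h(u)=u(1-u)$\\
Truncation & $h(u)=\min\{1,(1-\alpha)(1-u)/(\alpha u)\}$\\
Smooth trimming & $h(u)=\Phi_\varepsilon(1-\alpha-u)$\\
Standard trimming & $h(u)=\mathbf 1\{u\le1-\alpha\}$
\end{tabular}
\end{center}
Put
\[
g_\beta=\bigl(Z,\ ZY,\ (1-Z)\omega_\beta,\ (1-Z)\omega_\beta Y\bigr)',
\qquad H(a)=\frac{a_2}{a_1}-\frac{a_4}{a_3}.
\]
With $\hb$ the maximum likelihood estimator (MLE), the WATT and its estimator are
\[
\tau=H(Pg),\qquad \widehat\tau=H(\Pn g_{\hb}).
\]
These are equations (3) and (4) of Liu et al. We write $Pg=(p_1,p_1\bar\mu_1,p_0,p_0\bar\mu_0)'$. Thus $p_1=\Ex(e)$, $p_0=\Ex\{e\,h(e)\}$, and $\tau=\bar\mu_1-\bar\mu_0$ is a difference of two weighted means.

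Let $P_\beta$ be the law that keeps the distributions of $X$ and of $Y$ given $(X,Z)$, but assigns treatment with probability $e_\beta$. With $\mu(z,X)=\Ex(Y\mid X,Z=z)$, the WATT under $P_\beta$ is
\begin{equation}\label{eq:taubeta}
\tau(\beta)=H(P_\beta g_\beta)
=\frac{\Ex\{e_\beta\,\mu(1,X)\}}{\Ex(e_\beta)}
-\frac{\Ex\{e_\beta h(e_\beta)\,\mu(0,X)\}}{\Ex\{e_\beta h(e_\beta)\}}.
\end{equation}

\subsection{Regularity conditions}\label{subsec:conditions}

Liu et al.\ do not list their regularity conditions, so we state ours. For some closed ball $B$ centered at $\beta^*$, set
\[
G=\sup_{\beta\in B}|g_\beta|,\qquad
\Lambda=\frac{|Z-e|}{e(1-e)}\,|X|\sup_{\beta\in B}|f(X'\beta)|.
\]
Suprema of this kind are measurable once the probability space is completed.
\begin{enumerate}
\item \textsl{PS model}: $F$ is continuously differentiable; almost surely $0<e_\beta<1$ for all $\beta\in B$; $\I$ is finite and nonsingular; and $\hb-\beta^*=\I^{-1}\Pn S+o_p(N^{-1/2})$.
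\item \textsl{Moments}: $p_0>0$, $\Ex(G^2)<\infty$ and $\Ex(G\Lambda)<\infty$.
\item \textsl{Smoothness on average}: (a) there is a constant $C$ such that $\Ex\sup_{\beta,\gamma\in A}|g_\beta-g_\gamma|\le Cr$ for every ball $A\subset B$ of radius $r$; and (b) $\tau(\beta)$ is differentiable at $\beta^*$.
\end{enumerate}
\textbf{Remarks.} The expansion in Condition~1 is the usual one for an MLE, and Liu et al.\ take it as given too. Condition~3(a) holds whenever $g_\beta$ has a derivative with an integrable bound, as in a Taylor argument, but it also permits corners and jumps. Condition~3(b) says that the vector $b_1$ in the theorem exists. The PS need not be bounded away from 0 or 1. Proposition~\ref{prop} below verifies the conditions for the five tilting functions.

Regularity of an estimator has its usual meaning.\cite{vdV} A \emph{smooth submodel} is a path of laws $Q_t$ with $Q_0=P$, whose PS is $e_{\beta_t}$ with $\beta_t=\beta^*+tv+o(t)$, and whose densities satisfy $(\sqrt{q_t}-\sqrt{q_0})/t\to s\sqrt{q_0}/2$ in $L^2$ for some score $s$. As one does for a sample mean, we require second moments to stay bounded: $Q_tG^2=O(1)$. The distributions of $X$ and of $Y$ given $(X,Z)$ are otherwise free to vary. The WATT under $Q_t$ is $\tau_t=H(Q_tg_{\beta_t})$. The estimator is \emph{regular} if, for every such path, $\sqrt N(\widehat\tau-\tau_{1/\sqrt N})$ has the same limit law under sampling from $Q_{1/\sqrt N}$ as $\sqrt N(\widehat\tau-\tau)$ has under $P$.

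\section{Inference}\label{sec:inference}

As in Liu et al., let
\begin{gather*}
\eta_1(X)=e/p_1^2,\qquad \eta_0(X)=\omega^2(1-e)/p_0^2,\\
\mu\{z,e\}=\Ex(Y\mid e,Z=z),\quad \sigma^2\{z,e\}=\var(Y\mid e,Z=z),\quad
\sigma^2(z,X)=\var(Y\mid X,Z=z).
\end{gather*}
We also need the centered contrast
\[
\psi=\frac{Z(Y-\bar\mu_1)}{p_1}-\frac{(1-Z)\,\omega\,(Y-\bar\mu_0)}{p_0}.
\]

\begin{theorem}\label{th}
Under Conditions 1--3, $\widehat\tau$ is regular and asymptotically linear, with influence function $\varphi=\psi+(b_1-b_2)'\I^{-1}S$. Moreover,
\[
\sqrt N(\widehat\tau-\tau)\to_d
\mathrm N\bigl(0,\ \sigma^2+b_1'\I^{-1}b_1-b_2'\I^{-1}b_2\bigr),
\]
where $b_1=\nabla\tau(\beta^*)$ and
\begin{align}
\sigma^2&=\sum_{z=0}^1\Ex\Bigl[\eta_z(X)\bigl\{(\mu\{z,e\}-\bar\mu_z)^2+\sigma^2\{z,e\}\bigr\}\Bigr],\label{eq:sigma}\\
b_2&=\Ex\left[f(X'\beta^*)X\left\{\frac{\mu(1,X)-\bar\mu_1}{p_1}
+\frac{\omega\,\{\mu(0,X)-\bar\mu_0\}}{p_0}\right\}\right].\label{eq:b2}
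\end{align}
\end{theorem}
\textit{Proof.} See Appendices~\ref{apx:formulas} and~\ref{apx:proof}.

\medskip
Three remarks relate Theorem~\ref{th} to the original statement.
\begin{enumerate}
\item Liu et al.\ print \eqref{eq:b2} without $\bar\mu_1$ and $\bar\mu_0$, and in place of \eqref{eq:sigma} they print
\begin{equation}\label{eq:printed}
\sum_{z=0}^1\Ex\Bigl[\eta_z(X)\bigl\{\mu\{z,e\}^2+\sigma^2\{z,e\}+\sigma^2(z,X)\bigr\}\Bigr].
\end{equation}
The centering is lost when their proof replaces the random denominators of $\widehat\tau$ by expectations, a step whose error is generally of order $N^{-1/2}$. The term $\sigma^2(z,X)$ is counted twice, since its conditional mean is already part of $\sigma^2\{z,e\}$. Their formula becomes ours if $Y$ is replaced by $Y-\bar\mu_Z$ and their $\sigma^2\{z,e\}$ is read as $\var\{\mu(z,X)\mid e\}$. Their display for $\I$ also has $f$ in place of $f^2$, which we treat as a misprint.
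\item Their $b_1$ is the gradient of \eqref{eq:taubeta}, written with the derivative inside the expectations. It equals ours whenever the interchange is valid, as in cases (a)--(c) below. For standard trimming the derivative must stay outside, to account for controls that cross the threshold.
\item The theorem applies to every tilting function that they consider, as the next result shows.
\end{enumerate}

\begin{proposition}\label{prop}
Let $F$ be logistic, let $\Ex(XX')$ be finite and nonsingular, and let $p_0>0$. Suppose that $\nu_z(X)=\Ex(1+Y^2\mid X,Z=z)$ is integrable for $z=0,1$. Then Conditions 1--3 hold, for $B$ small enough, in each of the following cases:
\begin{enumerate}
\item[(a)] the OWATT, with no further assumption;
\item[(b)] truncation, if $P(e=1-\alpha)=0$;
\item[(c)] the ATT and smooth trimming, if $\Ex\{\nu_0(X)\sup_{\beta\in B}\exp(2X'\beta)\}<\infty$;
\item[(d)] standard trimming, if $X=(U,V')'$, where the scalar $U$ has a nonzero true coefficient and a conditional density $\pi(u\mid V)$, both $\pi(u\mid V)$ and $\mu(0,u,V)$ are continuous in $u$, and $m(V)=\sup_u\pi(u\mid V)\nu_0(u,V)^{1/2}$ satisfies $\Ex\{m(V)(1+|V|)\}<\infty$.
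\end{enumerate}
\end{proposition}
\textit{Proof.} See Appendix~\ref{apx:conditions}.

\section{Illustration}\label{sec:example}

Take a logistic model with only an intercept and $\beta^*=0$, so that $e=1/2$. Let $Y\sim\mathrm N(c,1)$ among the treated and $Y\sim\mathrm N(-c,1)$ among the controls. For any of the five tilting functions, all controls receive the same weight. Hence $\widehat\tau$ is the difference of two sample means, and its asymptotic variance is $2+2=4$.

Here $\eta_0=\eta_1=2$, and $b_1=0$ because $\tau(\beta)=2c$ is constant. The printed $b_2$ is $f(0)(2c-2c)=0$. By \eqref{eq:printed}, the printed variance is therefore
\[
4(c^2+1+1)=8+4c^2.
\]
The double counting adds $4$ and the missing centering adds $4c^2$. Theorem~\ref{th} gives the correct value $4$.

The failure is not peculiar to this design. In any model satisfying Conditions 1--3 with $\bar\mu_1=\bar\mu_0=0$, the printed variance exceeds the true one by $\sum_z\Ex\{\eta_z(X)\sigma^2(z,X)\}$. This is positive as soon as the treated outcomes have residual noise.

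For a check with a non-constant PS, take scenario (i) of Reifeis and Hudgens,\cite{RH} where $h=1$. Theorem~\ref{th} gives $\sigma^2=2.263$ and $b_1'\I^{-1}b_1-b_2'\I^{-1}b_2=1.636$. The sum, $3.899$, is the value that they obtain from the sandwich formula.

\section{Discussion}\label{sec:discussion}

The form of the variance comes from \eqref{eq:split} and one orthogonal projection. Given the expansion of the MLE, asymptotic linearity and normality need only the mean value theorem, Chebyshev's inequality, dominated convergence and the central limit theorem. No Jacobian, nested conditioning or Donsker theorem is involved. Le Cam's third lemma enters only for regularity.

Like the original theorem, ours concerns a correctly specified PS fitted once to the whole sample. We do not treat refitting after trimming, nor the validity of the bootstrap. Proposition~\ref{prop} gives sufficient conditions only; for other links, or for trimming designs outside case (d), Conditions 1--3 must be checked directly. The numerical work of Liu et al.\ uses bootstrap variances, so the correction does not affect it.

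\begin{thebibliography}{99}\small
\bibitem{RR} Rosenbaum PR and Rubin DB. The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 1983; 70: 41--55.
\bibitem{YD} Yang S and Ding P. Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. \emph{Biometrika} 2018; 105: 487--493.
\bibitem{LMZ} Li F, Morgan KL and Zaslavsky AM. Balancing covariates via propensity score weighting. \emph{J Am Stat Assoc} 2018; 113: 390--400.
\bibitem{Liu} Liu Y, Li H, Zhou Y and Matsouaka RA. Average treatment effect on the treated, under lack of positivity. arXiv:2309.01334. All references to printed formulas are to the arXiv text.
\bibitem{LD} Lunceford JK and Davidian M. Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Stat Med} 2004; 23: 2937--2960.
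\bibitem{RH} Reifeis SA and Hudgens MG. On variance of the treatment effect in the treated using inverse probability weighting. arXiv:2011.11874.
\bibitem{Lok} Lok JJ. How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.
\bibitem{Pierce} Pierce DA. The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann Stat} 1982; 10: 475--478.
\bibitem{Randles} Randles RH. On the asymptotic normality of statistics with estimated parameters. \emph{Ann Stat} 1982; 10: 462--474.
\bibitem{Huber} Huber PJ. The behavior of maximum likelihood estimates under nonstandard conditions. In: \emph{Proc Fifth Berkeley Symp Math Stat Probab}, vol.~1, 1967, pp.~221--233.
\bibitem{Bickel} Bickel PJ. One-step Huber estimates in the linear model. \emph{J Am Stat Assoc} 1975; 70: 428--434.
\bibitem{vdV} van der Vaart AW. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
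\bibitem{NM} Newey WK and McFadden D. Large sample estimation and hypothesis testing. In: \emph{Handbook of Econometrics}, vol.~4, 1994, pp.~2111--2245.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Proofs}\label{apx}

\subsection{Equivalent formulas for $\sigma^2$ and $b_2$}\label{apx:formulas}

Since $Z(1-Z)=0$,
\begin{align*}
\psi^2&=\frac{Z(Y-\bar\mu_1)^2}{p_1^2}+\frac{(1-Z)\omega^2(Y-\bar\mu_0)^2}{p_0^2},\\
\psi S&=f(X'\beta^*)X\left\{\frac Ze\,\frac{Y-\bar\mu_1}{p_1}
+\frac{1-Z}{1-e}\,\frac{\omega(Y-\bar\mu_0)}{p_0}\right\}.
\end{align*}
Conditioning the first line on $e$ and the second on $X$ turns \eqref{eq:sigma} and \eqref{eq:b2} into
\begin{equation}\label{eq:moments}
\sigma^2=P\psi^2,\qquad b_2=P(\psi S).
\end{equation}
Also, $P\psi=0$ and $PS=0$.

\subsection{Proof of Theorem~\ref{th}}\label{apx:proof}

The map $H$ is continuously differentiable near $Pg$. Its gradient there is
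$d=(-\bar\mu_1/p_1,\ 1/p_1,\ \bar\mu_0/p_0,\ -1/p_0)'$, so $d'g=\psi$. By the mean value theorem,
\begin{equation}\label{eq:H}
H(a)-H(\tilde a)=\{d+o(1)\}'(a-\tilde a)\qquad\text{as }a,\tilde a\to Pg.
\end{equation}
Let $D_r=\sup_{|\beta-\beta^*|\le r}|g_\beta-g|$. As $r\downarrow0$, $D_r$ decreases and $PD_r\le Cr$, so $D_r\to0$ almost surely. Since $D_r\le2G$, we also have $PD_r^2\to0$.

\paragraph{Step 1: sampling error.} We claim that
\begin{equation}\label{eq:one}
(\Pn-P)g_{\hb}=(\Pn-P)g+o_p(N^{-1/2}).
\end{equation}
Put $\Gn=\sqrt N(\Pn-P)$ and consider one coordinate of $g_\beta$. Fix $K,\delta>0$. Cover the ball $|\beta-\beta^*|\le K/\sqrt N$ by balls $A_j$ of radius $\delta/\sqrt N$ centered in it, their number being independent of $N$. Let $k_j^-$ and $k_j^+$ be the infimum and supremum of $g_\beta-g$ over $A_j$. For large $N$, Condition~3(a) gives $\sqrt N\,P(k_j^+-k_j^-)\le C\delta$, and hence
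\[
\Gn k_j^--C\delta\ \le\ \Gn(g_\beta-g)\ \le\ \Gn k_j^++C\delta\qquad(\beta\in A_j).
\]
Each $\Gn k_j^\pm$ has mean zero and variance at most $PD^2_{(K+\delta)/\sqrt N}\to0$. Thus $|\Gn(g_\beta-g)|\le C\delta+o_p(1)$ uniformly on the covered ball. As $K$ and $\delta$ are arbitrary and $\sqrt N(\hb-\beta^*)=O_p(1)$, \eqref{eq:one} follows.

\paragraph{Step 2: change of PS.} The likelihood ratio of $P_\beta$ to $P$ is exactly
\[
L_\beta=1+\frac{Z-e}{e(1-e)}\,(e_\beta-e).
\]
Its gradient at $\beta^*$ is $S$, and $|L_\beta-1|\le\Lambda|\beta-\beta^*|$. Since $g_\beta\to g$ almost surely and $G\Lambda$ is integrable, dominated convergence gives
\begin{equation}\label{eq:two}
(P_\beta-P)g_\beta=P\{g_\beta(L_\beta-1)\}=P(gS')(\beta-\beta^*)+o(|\beta-\beta^*|).
\end{equation}

\paragraph{Step 3: Pythagoras' theorem.} Because $Pg_\beta\to Pg$, \eqref{eq:one} and \eqref{eq:two} show that $\Pn g_{\hb}$ and $P_{\hb}g_{\hb}$ tend to $Pg$ in probability. Subtract \eqref{eq:two} at $\beta=\hb$ from \eqref{eq:one}, and apply \eqref{eq:H} and Condition~1. This gives the first line below; the second is the delta method:
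\begin{align*}
\widehat\tau-\tau(\hb)&=\Pn(\psi-b_2'\I^{-1}S)+o_p(N^{-1/2}),\\
\tau(\hb)-\tau&=\Pn(b_1'\I^{-1}S)+o_p(N^{-1/2}).
\end{align*}
Adding the lines yields $\widehat\tau-\tau=\Pn\varphi+o_p(N^{-1/2})$. By \eqref{eq:moments}, $\psi-b_2'\I^{-1}S$ is the residual of $\psi$ after projection on $S$. It has variance $\sigma^2-b_2'\I^{-1}b_2$ and is orthogonal to $b_1'\I^{-1}S$. Therefore
\[
P\varphi^2=(\sigma^2-b_2'\I^{-1}b_2)+b_1'\I^{-1}b_1,
\]
and the central limit theorem gives the stated limit law.

\paragraph{Step 4: regularity.} Take a smooth submodel $Q_t$. If $k_t\to k$ $P$-almost surely and $(Q_t+P)|k_t|^2$ is bounded, then
\begin{equation}\label{eq:three}
\frac{(Q_t-P)k_t}{t}=\int k_t(\sqrt{q_t}+\sqrt{q_0})\cdot\frac{\sqrt{q_t}-\sqrt{q_0}}{t}\ \longrightarrow\ P(ks).
\end{equation}
Indeed, the second factor converges in $L^2$ to $s\sqrt{q_0}/2$, and the first is bounded in $L^2$. Every sequence $t\to0$ has a subsequence along which the first factor converges to $2k\sqrt{q_0}$ almost everywhere on $\{q_0>0\}$, and hence weakly there.

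First take $k_t=\mathbf 1\{X\in J\}(Z-e_{\beta_t})$, with $J$ any bounded Borel set. Since $Q_tk_t=0$, \eqref{eq:three} gives $\Ex\{(Z-e)s\mid X\}=f(X'\beta^*)X'v$, and so $P(Ss)=\I v$. Next take $k_t=g_{\beta_t}$. Subtracting \eqref{eq:two} and applying \eqref{eq:H} as in Step~3, we get $\tau_t-\tau(\beta_t)=t\{P(\psi s)-b_2'v\}+o(t)$. Hence
\[
\tau_t-\tau=t\{P(\psi s)+(b_1-b_2)'v\}+o(t)=t\,P(\varphi s)+o(t).
\]
Le Cam's third lemma (Example~6.7 and Theorem~7.2 of van der Vaart\cite{vdV}) states that a statistic equal to $\Gn\varphi+o_p(1)$ under $P$ converges in law to $\mathrm N(P(\varphi s),P\varphi^2)$ under $Q_{1/\sqrt N}$. Apply it to $\sqrt N(\widehat\tau-\tau)$ and subtract $\sqrt N(\tau_{1/\sqrt N}-\tau)\to P(\varphi s)$. The limit is $\mathrm N(0,P\varphi^2)$, so $\widehat\tau$ is regular. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}\label{apx:conditions}

\paragraph{Condition 1.} The logistic log-likelihood is concave and its expected value has the unique maximizer $\beta^*$, so the MLE is consistent (Theorem~2.7 of Newey and McFadden\cite{NM}). A consistent MLE has the required expansion if the model is differentiable in quadratic mean, its information is nonsingular, and its log density is Lipschitz in $\beta$ with a square-integrable constant (Theorem~5.39 of van der Vaart\cite{vdV}). Here the constant is $|X|$. The information $\Ex\{e_\beta(1-e_\beta)XX'\}$ is nonsingular and continuous in $\beta$. Together with the smoothness of $F$, this continuity gives differentiability in quadratic mean (Lemma~7.6 there).

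\paragraph{Condition 2.} Put $W=(1+Y^2)^{1/2}$ and $M=\sup_{\beta\in B}\omega_\beta$, so that $G=W\{Z+(1-Z)M\}$. Since $f\le1$,
\[
\Ex(G^2)\le\Ex(\nu_1+M^2\nu_0),\qquad
\Ex(G\Lambda)\le\Ex\{|X|(\nu_1^{1/2}+M\nu_0^{1/2})\}.
\]
In cases (a), (b) and (d), $M$ is bounded. In case (c), $M\le\sup_B\exp(X'\beta)$. Both bounds are therefore finite, the second by the Cauchy--Schwarz inequality.

\paragraph{Condition 3 in cases (a)--(c).} Write $\omega_\beta=w(X'\beta)$ and $t_0=\log\{(1-\alpha)/\alpha\}$. In cases (a) and (b), $w$ is $F^2$ and $\exp\{\min(t,t_0)\}$ respectively, and both are Lipschitz. In case (c), $|w'(t)|$ is at most a constant times $\exp(t)$. Thus $|g_\beta-g_\gamma|\le\Gamma|\beta-\gamma|$ on $B$, where $\Gamma$ is a constant times $(1-Z)W|X|$, with an extra factor $\sup_B\exp(X'\beta)$ in case (c). The Cauchy--Schwarz inequality gives $\Ex\Gamma<\infty$, which proves 3(a).

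Moreover, $w$ is almost surely differentiable at $X'\beta^*$, and $|L_\beta g_\beta-g|\le(G\Lambda+\Gamma)|\beta-\beta^*|$. So both $Pg_\beta$ and $P_\beta g_\beta=P(L_\beta g_\beta)$ can be differentiated under the integral at $\beta^*$. This proves 3(b).

\paragraph{Condition 3 in case (d).} Now $w(t)=\exp\{\min(t,t_0)\}-\exp(t_0)\mathbf 1\{t>t_0\}$. The first term was treated in case (b), so it remains to consider
\[
k_\beta=(1-Z)(1,Y)'\,\mathbf 1\{X'\beta>t_0\}.
\]
Write $\beta=(\beta_U,\beta_V')'$. After changing the sign of $U$ and shrinking $B$ if needed, $\beta_U$ is bounded below on $B$ by a positive number. Then $X'\beta>t_0$ means $U>\kappa_\beta=(t_0-V'\beta_V)/\beta_U$, and $|\nabla\kappa_\beta|\le C_1(1+|V|)$ on $B$ for some constant $C_1$.

Over a ball of radius $r$, the indicator can change only for $U$ in an interval of length $2C_1r(1+|V|)$. The expected oscillation of $k_\beta$ is thus at most $2C_1r\,\Ex\{m(V)(1+|V|)\}$, which proves 3(a). Finally,
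\[
Pk_\beta=\Ex\int_{\kappa_\beta}^\infty\pi(u\mid V)\,\{1-e(u,V)\}\,\bigl(1,\mu(0,u,V)\bigr)'\,du .
\]
The integrand is continuous in $u$ and bounded by $m(V)$, so $Pk_\beta$ is differentiable at $\beta^*$ by dominated convergence. Hence $Pg_\beta$ is differentiable there. So is $P_\beta g_\beta$, by \eqref{eq:two}, whose proof did not use 3(b). This proves 3(b). \hfill$\square$

\end{document}
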